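# Periodic Event-Triggered Control at the Full Convergence Rate under Bounded Packet Loss, for Lipschitz Feedback and Łojasiewicz-Type Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law that gives a nonlinear plant the Lyapunov decay $\dot V\le-\gamma(V)$ is to be implemented with a zero-order hold, over a network with acknowledgments and a bounded number of successive losses. The periodic event-triggered control (PETC) mechanism of Hertneck, Linsenmayer and Allgöwer retains a fraction $\sigma<1$ of this rate, up to a time shift, with a sampling period of order $(1-\sigma)^2$. We show that, on a compact level set, $\sigma=1$ is attainable with a fixed positive sampling period. Beyond their assumptions, we need a Lipschitz feedback and a Kurdyka–Łojasiewicz inequality for $V$. The latter is automatic if $V$ is analytic or $\gamma$ is linear. The sensor uses the plant model to add a small correction to each transmitted input, and the remaining time shift is quadratic in the sampling period. Counterexamples show that neither the correction nor either extra assumption can be dropped, and that the order of the shift is optimal. Without the correction and the extra assumptions, we raise the admissible sampling period to order $1-\sigma$.

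## I. Introduction

In a networked control system, the input is updated only at discrete times, and some updates never arrive. Periodic event-triggered control (PETC) [1] saves bandwidth by checking at evenly spaced instants whether an update is needed. A basic question is how much of the performance of a continuous-time design survives such an implementation.

For linear plants, PETC with packet loss is treated in [2] by means of non-monotonic Lyapunov functions. For nonlinear plants, PETC is obtained by overapproximating a continuous trigger rule in [3] and from hybrid Lyapunov functions in [4]. Triggering against a prescribed decay curve is studied in [5].

Proskurnikov and Mazo [6] ask whether event-triggered control can deliver the same convergence rate as a given continuous-time feedback. They solve the relaxed problem in which a fraction $\sigma<1$ of the rate is kept, and note that their dwell-time bound vanishes as $\sigma\to1$. The work closest to ours is that of Hertneck, Linsenmayer and Allgöwer [7]. Their Theorem 1 tolerates $m$ successive losses at sampling period $h$, allows a time shift of $(m+1)h$, and enlarges the bound of [6] by a factor of up to $9/4$. The same bound underlies the model-based mechanism in [8]. It is of order $(1-\sigma)^2$, so it excludes the full rate.

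This paper reaches $\sigma=1$ for the network and the convergence criterion of [7], provided that the feedback is Lipschitz and the Lyapunov function satisfies a Kurdyka–Łojasiewicz inequality. The actuator remains a zero-order hold. No change of the trigger rule alone can achieve this, so we also correct the transmitted input. A filter at the sensor records the past hold errors. By the Cayley–Hamilton theorem, their first-order effect on the plant is a small change of coordinates, whether or not the plant is controllable. The remaining error is quadratic in the speed of the state, and it causes only a finite total delay.

Correcting a feedback for sampling is an established idea. The redesigns in [9], [10] improve the accuracy to a finite order in the sampling period, and Lyapunov matching as in [11] solves an implicit equation for the input. These methods use a known hold time. Here the hold time is unknown when a packet is sent, and the input need not have any direct influence on $\dot V$. Our filter follows the noise-shaping principle of sigma-delta modulation [12], and our auxiliary state resembles the virtual iterates used to analyze error feedback [13]. The finite-length argument is due to Łojasiewicz and Kurdyka, see [14]–[16].

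Section II states the problem, and Section III collects basic estimates. Section IV contains the mechanism, the main theorem and the counterexamples. Examples and conclusions follow in Sections V and VI. The longer proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|\eta\|_P=(\eta^\top P\eta)^{1/2}$, and $V'$ is the derivative of $V$. Class $\mathcal K$ functions are continuous, strictly increasing and zero at zero. Constants $C,C_1,\dots$ and those implied by $O(\cdot)$ depend only on the plant, the continuous-time design, the level set and the constant $L_\omega$ in (9). They never depend on $h,m,\sigma$, the design parameters $T,\nu$, the state or the loss pattern.

## II. Problem Setup

### A. Basic Setup

Consider the plant
$$\dot x=f(x,u),\qquad x(0)=x_0,\tag{1}$$
where $f:\mathbb R^n\times\mathbb R^b\to\mathbb R^n$ is twice continuously differentiable and $f(0,0)=0$. The input is unconstrained. For a given feedback $\kappa$ and a continuously differentiable function $V$, put
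$$F(x)=f(x,\kappa(x)),\qquad w(x)=-V'(x)F(x).$$
We fix $c>0$ such that $\mathcal X_c=\{x:V(x)\le c\}$ is compact.

**Assumption 1.** There are $\alpha_1,\alpha_2,\gamma\in\mathcal K$ such that $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for all $x$, and $w(x)\ge\gamma(V(x))$ on $\mathcal X_c$.

**Assumption 2.** On $\mathcal X_c$, the maps $f(\cdot,u)$, $u\in\mathcal U$, have a common Lipschitz constant $L_1>0$, and $V'$ has a Lipschitz constant $L_2>0$. Here $\mathcal U\supseteq\kappa(\mathcal X_c)$.

**Assumption 3.** There is $M\ge1$ such that
$$\|V'(x)\|\|F(x)\|+\|F(x)\|^2\le Mw(x)\qquad\text{on }\mathcal X_c.$$

With $\mathcal U=\kappa(\mathcal X_c)$, these are Assumptions 1 and 3–5 of [7], which go back to [6]. They imply $F(0)=0$. We add two assumptions.

**Assumption 4.** The feedback $\kappa$ is Lipschitz on $\mathcal X_c$.

When Assumption 4 is used, $\mathcal U$ is the closed $1$-neighborhood of $\kappa(\mathcal X_c)$. A finite $L_1$ then exists automatically.

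**Assumption 5** (Kurdyka–Łojasiewicz inequality). There is a continuous concave function $\psi:[0,c]\to[0,\infty)$, differentiable on $(0,c]$, with
$$\psi'(V(x))\,\|V'(x)\|\ge1\qquad\text{on }\mathcal X_c\setminus\{0\}.$$

Given Assumptions 1 and 3, this holds in two common cases.

- *$V$ is real analytic near the origin*, for instance quadratic. Łojasiewicz's inequality [14] states that $\|V'\|\ge aV^{\vartheta}$ near $0$ for some $a>0$ and $\vartheta\in(0,1)$. Since $V'\ne0$ on $\mathcal X_c\setminus\{0\}$, it extends to $\mathcal X_c$ with a smaller $a$. Take $\psi(s)=s^{1-\vartheta}/(a(1-\vartheta))$.
- *$\gamma(s)\ge as$ on $[0,c]$ for some $a>0$.* From $w^2\le\|V'\|^2\|F\|^2\le M\|V'\|^2w$ we get $\|V'\|^2\ge aV/M$. Take $\psi(s)=2\sqrt{Ms/a}$.

### B. Network Model and Triggering Strategy

The sensor measures $x$ at the times $0,h,2h,\dots$ and may send one input value at each of them. Packets are delivered at times $0=\tau_0<\tau_1<\cdots$. The actuator applies the received value $u_k$ on $[\tau_k,\tau_{k+1})$. The network is that of [7].

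**Assumption 6.** The packet sent at time $0$ is delivered, at most $m$ successive packets are lost, and deliveries are acknowledged.

### C. Convergence Criterion and Control Objective

Let $\varphi_t(a)$ be the solution of $\dot\varphi=-\gamma(\varphi)$ with initial value $a\ge0$. It is unique for $t\ge0$ because $\gamma$ is increasing. Put $\varphi_t(a)=a$ for $t<0$. Then $\varphi_t(a)$ is nondecreasing in $a$ and nonincreasing in $t$, and
$$\varphi_s\circ\varphi_t=\varphi_{s+t},\qquad \varphi_t(a)\ge a-t\gamma(a)\qquad(s,t\ge0).\tag{2}$$
For $\sigma\in(0,1]$, let $S_\sigma(t,x_0)=\varphi_{\sigma t}(V(x_0))$. Assumption 1 certifies the bound $S_1$ for the continuous-time loop. We call this the *full rate*. The convergence criterion is
$$V(x(t+\Delta))\le S_\sigma(t,x_0)\qquad\text{for all }t\ge0.\tag{3}$$

Theorem 1 of [7] gives asymptotic stability and (3) with $\Delta=(m+1)h$ if $\sigma<1$ and
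$$(m+1)h\le\min\left\{\Big(\frac{3(1-\sigma)}{2\mu_cM}\Big)^2,\ \frac1{1+2L_1}\right\},\tag{4}$$
where $\mu_c=\sqrt e\max\{L_1,L_2(1+\sqrt eL_1)\}$. Our objective is the same conclusion for $\sigma=1$.

By asymptotic stability with region of attraction $\mathcal X_c$ we mean the following. The plant state and the states of the mechanism, called $x_k,z_k,\eta$ below, stay arbitrarily small for small $x_0$ and tend to zero uniformly in $x_0\in\mathcal X_c$. Both properties are uniform in the loss pattern.

## III. Basic Results

### A. A Bound on the Lyapunov Function under a Held Input

Since $\mathcal X_c$ need not be convex, the usual quadratic upper bound requires a short argument.

**Lemma 1.** Let Assumption 2 hold, $x\in\mathcal X_c$ and $y\in\mathbb R^n$. If
$$Q:=V(x)+V'(x)(y-x)+\tfrac{L_2}2\|y-x\|^2\le c,$$
then $V(y)\le Q$.

*Proof.* Let $y\ne x$. Put $g(s)=V(x+s(y-x))$, and let $q(s)$ be $Q$ with $y-x$ replaced by $s(y-x)$. By strict convexity, $q<c$ on $(0,1)$. Either $g(0)<c$ or $g'(0)=q'(0)<0$, so $g\le c$ on some interval $[0,s]$ with $s>0$. On each such interval, Assumption 2 gives $g\le q$. The largest such interval therefore cannot end in $(0,1)$. ∎

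Put $\mu=\max\{L_1,L_2\}$ and
$$\bar V(x,u,r)=V(x)+rV'(x)f(x,u)+\mu r^2\big(\|V'(x)\|\|f(x,u)\|+\|f(x,u)\|^2\big).$$
The corresponding bound in [7] has a remainder of order $r^{3/2}$.

**Lemma 2.** Let Assumption 2 hold, $x\in\mathcal X_c$, $u\in\mathcal U$ and $0<R\le1/(2L_1)$. If $\bar V(x,u,R)\le c$, then the solution of $\dot y=f(y,u)$, $y(0)=x$, exists on $[0,R]$ and satisfies $V(y(r))\le\bar V(x,u,r)$ there.

*Proof.* By Kirszbraun's theorem, the restriction of $f(\cdot,u)$ to $\mathcal X_c$ has an $L_1$-Lipschitz extension to $\mathbb R^n$. Let $y$ solve the extended equation and put $v=f(x,u)$. Gronwall's inequality gives
$$\|y(r)-x-rv\|\le\frac{e^{L_1r}-1-L_1r}{L_1}\|v\|\le0.6L_1r^2\|v\|,$$
and hence $\|y(r)-x\|\le1.3r\|v\|$. So the number $Q$ of Lemma 1 is at most $\bar V(x,u,r)$, which is at most $c$ by convexity in $r$. Lemma 1 gives the bound. In particular, $y$ stays in $\mathcal X_c$ and solves the original equation. ∎

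### B. From State Errors to Time Shifts

Under Assumption 4, we redefine $\kappa$ outside $\mathcal X_c$ so that it is Lipschitz on $\mathbb R^n$. This serves only the analysis. Let $\Phi_t$ be the flow of $F$. By Assumption 1, $\mathcal X_c$ is forward invariant and
$$V(\Phi_tz)\le\varphi_t(V(z))\qquad(z\in\mathcal X_c,\ t\ge0).\tag{5}$$

**Lemma 3.** Under Assumptions 1–4 there is $s_0>0$ such that the following holds for $z\in\mathcal X_c$ and $0\le s\le s_0$.

(a) $V(\Phi_sz)\le V(z)-sw(z)/2$.

(b) If $0\le2M\varrho\le s$ and $\|y-\Phi_sz\|\le\varrho\|F(z)\|$, then $V(y)\le V(\Phi_{s-2M\varrho}z)$.

*Proof.* Put $v=\|F(z)\|$. Since $\Phi_sz-z=O(sv)$, both $V'$ and $F$ change by $O(sv)$ between $z$ and $\Phi_sz$. By Assumption 3,
$$w(\Phi_sz)=w(z)+O\big(s(\|V'(z)\|v+v^2)\big)=(1+O(s))\,w(z).$$
For small $s_0$ this is at least $w(z)/2$, which proves (a). In (b) we have $\varrho\le s_0$. Hence, for small $s_0$,
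$$\begin{aligned}\|V'(\Phi_sz)\|\varrho v+\tfrac{L_2}2\varrho^2v^2&\le\varrho\big(\|V'(z)\|v+O(s_0)v^2\big)\le M\varrho\, w(z)\\&\le V(\Phi_{s-2M\varrho}z)-V(\Phi_sz).\end{aligned}$$
Now apply Lemma 1 at the point $\Phi_sz$. ∎

## IV. Main Results

### A. A Correction of the Transmitted Input

The sensor runs a filter with state $\eta=(\eta_1,\dots,\eta_n)$, where $\eta_j\in\mathbb R^b$. Define linear maps by
$$J\eta=(0,\eta_1,\dots,\eta_{n-1}),\qquad Gu=(u,0,\dots,0),\qquad K\eta=\sum_{j=1}^n\binom nj\eta_j.$$
The only eigenvalue of $J-GK$ is $-1$. Let $P\succ0$ solve $(J-GK)^\top P+P(J-GK)=-I$. The matrix
$$E(s)=e^{Js}-\int_0^se^{J\xi}\,d\xi\;GK$$
satisfies $E(s)^\top PE(s)=P-sI+O(s^2)$. So we can fix $\alpha,\varepsilon\in(0,1]$, depending only on $n$, such that
$$\|E(s)\eta\|_P\le(1-\alpha s)\|\eta\|_P\qquad(0\le s\le\varepsilon).\tag{6}$$

Choose a horizon $T>0$ and put $\theta=T/\varepsilon$. Let $A(x)$ and $B(x)$ be the Jacobians of $f$ with respect to state and input at $(x,\kappa(x))$. Write $\det(sI-\theta A(x))=s^n+\sum_{j=1}^na_j(x)s^{j-1}$, and define
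$$N(x)\eta=(a_1(x)\eta_n,\dots,a_n(x)\eta_n),\qquad D(x)\eta=\sum_{j=1}^n\theta^jA(x)^{j-1}B(x)\eta_j.$$
The Cayley–Hamilton theorem gives $-DN\eta=\theta^{n+1}A^nB\eta_n$. Therefore
$$D(J-N)=\theta AD,\qquad DG=\theta B.\tag{7}$$
The matrix $D$ is never inverted, so no controllability is required.

Let $x_k=x(\tau_k)$, and let $\eta^k$ be the filter state at $\tau_k$, with $\eta^0=0$. The auxiliary state and the input are
$$z_k=x_k-D(x_k)\eta^k,\qquad u_k=\kappa(z_k)-K\eta^k.\tag{8}$$
The filter uses a prediction $\omega(r,z)$ of the continuous-time input. It may be any function, continuous in $r$, such that for some constant $L_\omega$
$$\|\omega(r,z)-\kappa(\Phi_rz)\|\le L_\omega r^2\|F(z)\|^2\qquad(z\in\mathcal X_c,\ 0\le r\le1).\tag{9}$$
The choice $\omega(r,z)=\kappa(\Phi_rz)$ always qualifies. In terms of $r=t-\tau_k$, the filter is
$$\theta\dot\eta=(J-N(x_k))\eta+G\big(u_k-\omega(r,z_k)\big),\qquad\eta(0)=\eta^k,\tag{10}$$
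for $0\le r\le T$. We set $\eta(r)=0$ for $r>T$.

The next lemma is the central estimate.

**Lemma 4.** Let Assumptions 1–4 hold. There is a constant $\Lambda$ such that the following is true for all sufficiently small $T$. Suppose that
$$x_k,z_k\in\mathcal X_c,\qquad\|\eta^k\|_P\le\Lambda Tv_k,\quad\text{where }v_k=\|F(z_k)\|.\tag{11}$$
Then $u_k\in\mathcal U$, and the solution of $\dot y=f(y,u_k)$, $y(0)=x_k$, exists on $[0,T]$. With $z^+(r)=y(r)-D(y(r))\eta(r)$, we have for $0\le r\le T$:

(a) $z^+(r)-\Phi_rz_k=O(rT^2v_k^2)$.

(b) $y(r)-\Phi_rz_k=O(T^2v_k)$. If $\eta^k=0$, this difference is $O(rTv_k)$.

(c) $\|\eta(r)\|_P\le\Lambda T\|F(z^+(r))\|$.

*Proof.* See Appendix A. ∎

What matters in (a) is the square of the speed $v_k$. In Lemma 3, an error proportional to $rv_k$ would cost a fixed fraction of the rate, however high its order in $T$.

### B. A Dynamic PETC Mechanism with the Full Rate

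Fix $\sigma\in(0,1]$ and an arbitrarily large timeout $\nu\in\mathbb N$. The look-ahead over the losses that may still occur is taken from [2], [7].

**Algorithm 1.** At $t=0$, send $u_0=\kappa(x_0)$. At a sampling time $t>0$, let $\tau_k$ be the last delivery time and $\bar m$ the number of packets lost since then.

1. Put $R=(m-\bar m+1)h$ and $S=S_\sigma(t,x_0)$.
2. If $t+R\le\tau_k+T$, send nothing.
3. Otherwise, if $t-\tau_k\le\nu h$, $V(x(t))\le S$ and $\bar V(x(t),u_k,R)\le S-\sigma R\gamma(S)$, send nothing.
4. Otherwise, put $\eta^+=\eta(t-\tau_k)$ and $z^+=x(t)-D(x(t))\eta^+$, and send $u^+=\kappa(z^+)-K\eta^+$. If the packet is acknowledged, set
$$(\tau_{k+1},x_{k+1},\eta^{k+1},z_{k+1},u_{k+1})=(t,x(t),\eta^+,z^+,u^+).$$

Step 3 permits holds longer than $T$ whenever $V$ is far enough below its bound.

**Lemma 5.** Let Assumptions 1, 2 and 6 hold, $x_0\in\mathcal X_c$ and $(m+1)h\le\min\{T,1/(2L_1)\}$. Suppose that $u_k\in\mathcal U$ and that the solution with held input $u_k$ exists on $[\tau_k,\tau_k+T]$. Then it exists up to the next delivery,
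$$T-(m+1)h<\tau_{k+1}-\tau_k\le\max\{T,(\nu+m+1)h\},\tag{12}$$
and $V(x(t))\le S_\sigma(t,x_0)$ whenever $\tau_k+T<t\le\tau_{k+1}$.

*Proof.* For a sampling time $t\in[\tau_k,\tau_{k+1})$, let $d(t)=t+(m-\bar m+1)h$, with $\bar m$ counted after the decision at $t$. Assumption 6 gives $d(t)\ge t+h$. We show by induction that

- the held solution exists up to $d(t)$;
- it satisfies $V\le S_\sigma$ on $(\tau_k+T,d(t)]$;
- $d(t)-\tau_k$ obeys the upper bound in (12).

This is clear at $t=\tau_k$ and after Step 2, since then $d(t)\le\tau_k+T$. A lost packet leaves $d$ unchanged. After Step 3, convexity of $\bar V$ in $r$ and (2) give
$$\bar V(x(t),u_k,r)\le S-\sigma r\gamma(S)\le S_\sigma(t+r,x_0)\qquad(0\le r\le R).$$
Lemma 2 then extends the first two claims to $t+R=d(t)$, and the timeout gives the third. As $d$ is bounded, a next delivery occurs, and $\tau_{k+1}\le d(\tau_{k+1}-h)$.

At the first attempt after $\tau_k$, the test in Step 2 fails with $\bar m=0$. This gives the lower bound in (12). ∎

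**Theorem 1.** Let Assumptions 1–4 and 6 hold. There are $T_*,C>0$, independent of $\sigma$, $m$, $h$ and $\nu$, with the following property. If
$$2(m+1)h\le T\le T_*,$$
then (1) with Algorithm 1 is asymptotically stable with region of attraction $\mathcal X_c$, and successive deliveries are more than $T/2$ apart. For every $\sigma\in(0,1]$, every $x_0\in\mathcal X_c$ and every admissible loss pattern,
$$V(x(t))\le S_\sigma(t-\Delta,x_0)\qquad\text{for all }t\ge0\tag{13}$$
holds with each of the following shifts:

(i) $\Delta=CT^2$, if Assumption 5 holds;

(ii) $\Delta=CT^2(1+\sqrt t)$, without Assumption 5;

(iii) $\Delta=C\big(T^2+T^4/(1-\sigma)\big)$, without Assumption 5, if $\sigma<1$.

*Proof.* See Appendix B. ∎

Choosing $T=2(m+1)h$ and requiring $\Delta\le(m+1)h$ gives the direct comparison with (4).

**Corollary 1.** Let $T=2(m+1)h$. Under Assumptions 1–6, Algorithm 1 satisfies (3) with $\Delta=(m+1)h$ and $\sigma=1$ whenever
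$$(m+1)h\le\min\{T_*/2,\ 1/(4C)\}.$$
Without Assumption 5, it satisfies (3) with the same shift and any $\sigma<1$ whenever
$$(m+1)h\le\min\Big\{\frac{T_*}2,\ \frac1{8C},\ \Big(\frac{1-\sigma}{32C}\Big)^{1/3}\Big\}.$$

**Remark 1.** If $\kappa$ is twice continuously differentiable near $\mathcal X_c$, Taylor's theorem and Gronwall's inequality show that
$$\omega(r,z)=\kappa(z)+\kappa'(z)\int_0^re^{F'(z)s}\,ds\;F(z)$$
satisfies (9). Then (10) is solved by a matrix exponential, and the sensor does not have to simulate the nonlinear plant.

For an arbitrary feedback, the correction can be switched off. This gives an explicit bound under the assumptions of [7].

**Proposition 1.** Let Assumptions 1–3 and 6 hold with $\mathcal U=\kappa(\mathcal X_c)$, and let $\sigma<1$. Run Algorithm 1 with $\eta\equiv0$, so that $u_k=\kappa(x_k)$, and with
$$(m+1)h\le T\le\min\Big\{\frac{1-\sigma}{\mu M},\ \frac1{2L_1}\Big\}.\tag{14}$$
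Then the loop is asymptotically stable with region of attraction $\mathcal X_c$, and (3) holds with $\Delta=0$.

*Proof.* For $x_k\in\mathcal X_c$ and $r\le T$, Assumptions 1 and 3 and (2) give
$$\bar V(x_k,u_k,r)\le V(x_k)-r(1-\mu Mr)w(x_k)\le\varphi_{\sigma r}(V(x_k)).$$
By Lemmas 2 and 5 and induction on $k$, we obtain $V(x(t))\le S_\sigma(t,x_0)$ for all $t\ge0$. Together with (12), this gives asymptotic stability. ∎

The bound (14) is never smaller than (4), because $\mu_c\ge3\mu/2$ and $\min\{a^2,1\}\le a$ for $a\ge0$.

### C. Limits of the Result

Call an input *sampled* if it is constant on each interval $[jh,(j+1)h)$. Parts (b)–(d) below cover all sampled inputs, however they are computed.

**Proposition 2.** Each of the following statements holds for some smooth plant satisfying Assumptions 1–3 and some $x_0\in\mathcal X_c$, even without packet loss.

(a) Assumptions 4 and 5 hold. With $u_k=\kappa(x_k)$, no choice of delivery times satisfies (3) for any $\Delta$ unless $\ln\cosh h\le(1-\sigma)h$.

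(b) Assumptions 4 and 5 hold. For small $h$, a sampled input can satisfy (3) with $\sigma=1$ only if $\Delta\ge h^2/25$.

(c) Assumption 5 holds, but no sampled input satisfies (3) with $\sigma=1$, for any $h>0$ and $\Delta\ge0$.

(d) Assumption 4 holds, but no sampled input satisfies (3) with $\sigma=1$, for any $h>0$ and $\Delta\ge0$.

*Proof.* See Appendix C. ∎

Since $(\ln\cosh h)/h$ is increasing and behaves like $h/2$ near zero, (a) shows that the order $1-\sigma$ in (14) is optimal for uncorrected inputs. By (b), the shift in Theorem 1(i) with $T=2(m+1)h$ has the optimal order in $h$ for fixed $m$. In the plant used for (b), no input decreases $V$ faster than $\kappa$ does. So the full rate cannot in general be obtained by first speeding up the feedback and then applying [7].

## V. Numerical Examples

**A scalar plant.** Let $\dot x=-2x+u$, $\kappa(x)=x$, $V=x^2$ and $\gamma(s)=2s$. Then $L_1=L_2=2$, $M=3/2$, and we may take $\mathcal U=\mathbb R$. The bound (4) is below $0.005(1-\sigma)^2$. Consider $m=1$ and $h=1/8$. By Appendix C(a), uncorrected inputs cannot achieve $\sigma\ge0.94$.

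Apply Algorithm 1 with $\sigma=1$, $T=\theta=1/2$ and $\omega(r,z)=e^{-r}z$. Since the plant is linear, $z_{k+1}=e^{-(\tau_{k+1}-\tau_k)}z_k$ after every hold of length at most $T$. The relative error $\zeta(r)=x(\tau_k+r)/(e^{-r}z_k)-1$ satisfies
$$\zeta(r)=(e^{-r}-2\sinh r)\,\zeta(0)+\cosh r-1.$$
For $0\le r\le1/2$, this affine map sends both $0$ and $0.13$ into $[0,0.13]$, so that interval is invariant. During longer holds Lemma 5 applies, and afterwards $\zeta$ restarts from $0$. Hence $|x(t)|\le1.13e^{-t}|x_0|$ for every admissible loss pattern. This is the full rate with the shift $\ln1.13<h$.

**The pendulum of [7].** For this example, [7] reports the value $2.77\cdot10^{-5}$ for (4) at $\sigma=0.35$. The data given there correspond to $L_1\approx1.65$, $L_2\approx2.76$ and $M\approx11$. The bound (14) is then about $2.1\cdot10^{-2}$, more than 700 times larger. The Lyapunov function is quadratic and the feedback is smooth near $\mathcal X_c$. Corollary 1 therefore also provides a positive sampling period for $\sigma=1$.

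## VI. Conclusion

For Lipschitz feedback laws and Lyapunov functions with the Kurdyka–Łojasiewicz property, the convergence guarantee of [7] extends to the full continuous-time rate. The sampling period stays positive, and the network and actuator are unchanged. The price is a model-based correction at the sensor, which may leave $\kappa(\mathcal X_c)$ by $O(T)$.

We have not evaluated or optimized $T_*$ and $C$. For moderate $\sigma$, the explicit bound (14) or a plant-specific analysis such as [4] may allow longer sampling periods. As in [7], the model is assumed exact, and disturbances are not treated.

## Appendix

### A. Proof of Lemma 4

Write $z=z_k$ and $v=v_k$, and assume $\theta\le1$. Note that $v=O(1)$. On bounded sets,
$$N(x)=O(T),\qquad D(x)=O(T),\qquad D(x)-D(x')=O(T\|x-x'\|).\tag{15}$$
Indeed, each $a_j$ is a homogeneous polynomial of positive degree in $\theta A$, and $A$ and $B$ are locally Lipschitz.

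*The filter.* Since $\Phi_rz-z=O(rv)$, Assumption 4 and (9) give $d(r):=\kappa(z)-\omega(r,z)=O(Tv)$. In the scaled time $s=r/\theta\in[0,\varepsilon]$, equation (10) reads
$$\frac{d\eta}{ds}=J\eta-GK\eta^k+\big(Gd-N(x_k)\eta\big).$$
Gronwall's inequality gives $\eta=O(\|\eta^k\|+Tv)$, so the bracket is $O(T\|\eta^k\|+Tv)$. Variation of constants and (6) yield
$$\|\eta(r)\|_P\le(1-\alpha s+C_1Ts)\|\eta^k\|_P+C_1sTv,$$
where $C_1$ does not depend on $\Lambda$. Put $\Lambda=4C_1/\alpha$ and require $C_1T\le\alpha/4$. Then (11) implies
$$\|\eta(r)\|_P\le(1-\alpha s/2)\,\Lambda Tv.\tag{16}$$
From now on, implied constants may depend on $\Lambda$.

*The plant.* By (8), (11) and (15), we have $x_k-z=O(T^2v)$ and $u_k-\kappa(z)=O(Tv)$. Hence $f(x_k,u_k)=O(v)$. For small $T$ it follows that $u_k\in\mathcal U$, that $y$ exists on $[0,T]$, and that $y(r)-x_k=O(rv)$.

Both $(y(r),u_k)$ and $(\Phi_rz,\kappa(\Phi_rz))$ thus lie within $O(Tv)$ of $(x_k,\kappa(x_k))$. Expand $f$ about this point and use (9). For $\delta(r)=y(r)-\Phi_rz$, we obtain
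$$\dot\delta=A(x_k)\delta+B(x_k)\big(u_k-\omega(r,z)\big)+O(T^2v^2).\tag{17}$$
By (7) and (10), the function $D(x_k)\eta(r)$ solves (17) without the remainder. By (8), it has the same initial value as $\delta$. Therefore
$$\delta(r)-D(x_k)\eta(r)=O(rT^2v^2).\tag{18}$$

*The three claims.* By (15) and (16),
$$\big(D(x_k)-D(y(r))\big)\eta(r)=O(rT^2v^2).$$
Adding this to (18) proves (a).

Equations (15), (16) and (18) give $\delta=O(T^2v)$. Then (17) gives $\dot\delta=O(Tv)$. If $\eta^k=0$, then $\delta(0)=0$, so $\delta(r)=O(rTv)$. This proves (b).

By (a), $z^+(r)-z=O(rv)$, so $\|F(z^+(r))\|\ge(1-C_2r)v$. For small $T$ we have $C_2r=C_2\theta s\le\alpha s/2$, and (c) follows from (16). ∎

### B. Proof of Theorem 1

We decrease $T_*$ finitely many times, starting from a value for which Lemma 4 applies, $2T_*\le s_0$ and $2L_1T_*\le1$. Put $r_k=\tau_{k+1}-\tau_k$. Call an index $l$ a *restart* if $l=0$ or $r_{l-1}>T$.

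*Step 1: condition (11) holds at every delivery.* It holds for $k=0$. Suppose it holds up to index $k$, and let $l\le k$ be the latest restart. By Lemmas 4 and 5, the next delivery exists and $r_k>T/2$.

Lemmas 4(a) and 3(b) give, for $0\le r\le T$,
$$V(z^+(r))\le V\big(\Phi_{r(1-C_3T^2v_k)}z_k\big),\tag{19}$$
where $C_3T^2v_k\le1/2$ for small $T_*$.

Next we bound the held solution $y$ of Lemma 4. If $k=l$, then $\eta^k=0$, and Lemmas 4(b) and 3(b) give
$$V(y(r))\le V\big(\Phi_{r(1-C_4T)}z_l\big).\tag{20}$$
If $k>l$, then Lemma 4(a) at index $k-1$ gives $z_k-\Phi_{r_{k-1}}z_{k-1}=O(T^3v_{k-1})$, and hence $v_k=O(v_{k-1})$. The maps $\Phi_r$, $0\le r\le1$, are uniformly Lipschitz on $\mathcal X_c$. Together with Lemma 4(b), this yields
$$y(r)-\Phi_{r_{k-1}+r}z_{k-1}=O(T^2v_{k-1}).$$
Since $T/2<r_{k-1}+r\le2T$, Lemma 3(b) applies and gives
$$V(y(r))\le V\big(\Phi_{r_{k-1}+r-C_4T^2}z_{k-1}\big).\tag{21}$$
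We take the same $C_4$ in (20) and (21) and require $C_4T_*\le1/2$.

All flow times in (19)–(21) are nonnegative, so $z^+(r),y(r)\in\mathcal X_c$ for $0\le r\le T$. If $r_k\le T$, Lemma 4(c) now gives (11) at index $k+1$. If $r_k>T$, then $\eta^{k+1}=0$ and $z_{k+1}=x_{k+1}$, and this point lies in $\mathcal X_c$ by Lemma 5. This completes the induction. Lemma 5 also shows that every restart satisfies
$$V(z_l)=V(x_l)\le\varphi_{\sigma\tau_l}(V(x_0)).\tag{22}$$

*Step 2: the accumulated delay.* For $l\le j<k$, (19), (5) and Lemma 3(a) imply
$$V(z_{j+1})\le\varphi_{r_j-C_3T^2r_jv_j}(V(z_j)),\qquad r_jw(z_j)\le4\big(V(z_j)-V(z_{j+1})\big).\tag{23}$$
Let $\tau_k\le t\le\min\{\tau_{k+1},\tau_k+T\}$, and put $\tau=t-\tau_l$ and $\ell=\sum_{j=l}^{k-1}r_jv_j$. Combining the first inequality in (23) with (20) or (21) gives
$$V(x(t))\le\varphi_{\chi}(V(z_l)),\qquad\chi=\max\{0,\ \tau-C_4T^2-C_3T^2\ell\}.\tag{24}$$

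*Step 3: bounds on $\ell$.* By Assumption 3 and the second inequality in (23), $\sum_jr_jv_j^2\le4Mc$. The Cauchy–Schwarz inequality gives
$$\ell\le2\sqrt{Mc\,\tau}.\tag{25}$$
Under Assumption 5, concavity of $\psi$ gives, for $z_j\ne0$,
$$\begin{aligned}r_jv_j\le\frac{Mr_jw(z_j)}{\|V'(z_j)\|}&\le4M\psi'(V(z_j))\big(V(z_j)-V(z_{j+1})\big)\\&\le4M\big(\psi(V(z_j))-\psi(V(z_{j+1}))\big).\end{aligned}$$
If $z_j=0$, then $v_j=0$ and $z_{j+1}=0$. Summation yields
$$\ell\le4M\psi(c).\tag{26}$$

*Step 4: conclusion.* We claim that $\chi\ge\sigma(\tau-\Delta)$ in each of the three cases, for a suitable $C$. In cases (i) and (ii), (26) and (25) respectively give $\chi\ge\max\{0,\tau-\Delta\}$, which suffices.

In case (iii), (25) gives $\chi\ge\tau-C_5T^2(1+\sqrt\tau)$. Put $\sigma'=(1+\sigma)/2$. Then
$$C_5T^2\sqrt\tau\le(1-\sigma')\tau+\frac{C_5^2T^4}{2(1-\sigma)}.$$
Since $\sigma'\ge1/2$, we get $\chi\ge\max\{0,\sigma'(\tau-\Delta)\}$ for $\Delta=2C_5T^2+C_5^2T^4/(1-\sigma)$. As $\sigma'\ge\sigma$, the claim follows.

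By (22), (24) and (2),
$$V(x(t))\le\varphi_{\sigma\tau_l+\chi}(V(x_0))\le S_\sigma(t-\Delta,x_0).$$
The remaining times $t\in(\tau_k+T,\tau_{k+1}]$ are covered by Lemma 5. This proves (13).

The bound in case (ii) is at most $V(x_0)$ and tends to zero uniformly on $\mathcal X_c$. By (22) and (23), $V(z_k)$ obeys the same bound at $t=\tau_k$. Moreover, $\eta=O(\|z_k\|)$ by (16), and the gaps $r_k$ are bounded by (12). Asymptotic stability now follows from Assumption 1. ∎

### C. Proof of Proposition 2

In (a)–(c), let $V=|x|^2$, $\gamma(s)=2s$, $c=1$ and $x_0=1$. We identify $\mathbb R^2$ with $\mathbb C$. In these three cases $F(x)=-x$ or $F(x)=(i-1)x$, and Assumptions 1–3 and 5 are immediate.

**(a)** Take the scalar plant $f(x,u)=-2x+u$ with $\kappa(x)=x$. A hold of length $r$ multiplies the state by $e^{-r}\cosh r\ge1/2$. With finitely many deliveries, $x$ therefore does not tend to zero. Otherwise, since $(\ln\cosh r)/r$ is increasing and all holds last at least $h$,
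$$x(\tau_k)\ge\exp\Big(-\Big(1-\frac{\ln\cosh h}h\Big)\tau_k\Big).$$
Criterion (3) requires $x(\tau_k)\le e^{-\sigma(\tau_k-\Delta)}$ for large $k$. Letting $k\to\infty$ proves the claim.

**(b)** Take the scalar plant $f(x,u)=-x+(u-x)^2x$ with $\kappa(x)=x$. Then
$$x(t)=\exp\Big(-t+\int_0^t(u-x)^2\,ds\Big).$$
So (3) with $\sigma=1$ forces $\|u-x\|_{L^2}^2\le\Delta$, where $L^2=L^2(0,\infty)$. We may assume $\Delta\le h^2\le1$, and then $|x(t)-e^{-t}|\le2h^2e^{-t}$. On $[jh,(j+1)h]$, the slope of $e^{-t}$ has modulus at least $e^{-(j+1)h}$. Every sampled input therefore satisfies
$$\|u-e^{-t}\|_{L^2}^2\ge\frac{h^3}{12}\sum_{j\ge0}e^{-2(j+1)h}=\frac{h^2}{24}(1+O(h)).$$
By the triangle inequality, $\sqrt\Delta\ge h/\sqrt{24}-O(h^2)$.

**(c)** For $x\in\mathbb C$ and $u\in\mathbb R$, take
$$f(x,u)=ix-e^{iu}\operatorname{Re}(e^{-iu}x),\qquad\kappa(x)=\arg x,\quad\kappa(0)=0.$$
Solutions starting at $x_0=1$ never vanish. While $u$ is constant, the angle $\beta=\arg x-u$ satisfies
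$$\dot\beta=1+\sin\beta\cos\beta\in[\tfrac12,\tfrac32],\qquad\frac d{dt}\ln V=-2+2\sin^2\beta.$$
The integral of $\sin^2\beta$ over any sampling interval is thus at least $(h/2-|\sin(h/2)|)/3>0$. Hence $e^{2t}V(x(t))\to\infty$, which contradicts (3).

**(d)** We use a spiral valley, similar to the counterexample for smooth gradient flows in [16]. For $x=\rho e^{i\beta}\ne0$, put
$$s=\rho^{-2},\qquad\xi=s-\beta,\qquad U=s-\sin\xi,\qquad V=e^{-U}.$$
Then
$$\nabla U=sx(-p+iq)\ne0,\qquad p=2s(1-\cos\xi),\quad q=\cos\xi.$$
Take $c=e^{-2}$, so that $s\ge1$ on $\mathcal X_c\setminus\{0\}$. On this set $p+q\ge2-q\ge1$, and $p\ge4|q|$ if $q<0$. Since $\rho|\nabla U|=\sqrt{p^2+q^2}$, it follows that
$$1/\sqrt2\le\rho|\nabla U|\le2(p+q).\tag{27}$$
For $u\in\mathbb C$, define
$$F=\frac{(1-i)V\,\nabla U}{|\nabla U|^2},\qquad f(x,u)=F(x)+|u-x|^2(1-i)x,\qquad\kappa(x)=x,$$
with $V(0)=0$ and $F(0)=0$. As $x\to0$, each derivative of $V$ and $F$ is bounded by $e^{-s}$ times a polynomial in $s$. So both are smooth, and all their derivatives vanish at $0$. We have $e^{-s-1}\le V\le e^{-s+1}$, $w=V^2$ and $|\nabla V||F|=\sqrt2V^2$. By (27), $|F|\le2V$ on $\mathcal X_c$. Hence Assumptions 1–4 hold with $\gamma(a)=a^2$.

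Suppose that a sampled input satisfies (3) with $\sigma=1$ for some $x_0\in\mathcal X_c\setminus\{0\}$. Since $f(0,u)=0$, the solution never vanishes. It lies in $\mathcal X_c$ for $t\ge\Delta$ and tends to $0$. For $t\ge\Delta$, (27) gives
$$\frac d{dt}\frac1V=1-\lambda,\qquad\lambda:=\frac{|u-x|^2(p+q)}V\ge\frac{\rho|u-x|^2}{\sqrt2\,|F|}.\tag{28}$$
In particular, $|\dot x-F(x)|\le2\lambda|F(x)|$. Criterion (3) says that $1/V(x(t))\ge1/V(x_0)+t-\Delta$. Hence $\int_\Delta^\infty\lambda\,dt<\infty$.

Let $I_j=[jh,(j+1)h]$, and let $\rho_j$ and $F_j$ be the values of $\rho$ and $F$ at time $jh$. As $j\to\infty$, the quantities $\int_{I_j}\lambda$, $\|F'(x)\|$ and $|F(x)|/|x|$ tend to zero. Since $|\dot x|\le(1+2\lambda)|F|$, Gronwall's inequality gives, uniformly on $I_j$,
$$F(x(t))=F_j+o(|F_j|),\qquad x(t)=x(jh)+(t-jh)F_j+o(|F_j|),\qquad\rho=(1+o(1))\rho_j.$$
The input is constant on $I_j$, so $\int_{I_j}|u-x|^2\ge(h^3/12-o(1))|F_j|^2$. With (28), we obtain for large $j$
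$$\int_{I_j}\lambda\,dt\ge\frac{h^3}{20}\rho_j|F_j|,\qquad\int_{I_j}\rho|\dot x|\,dt\le2h\rho_j|F_j|.$$
Summing over $j$ gives
$$\int_\Delta^\infty\rho|\dot x|\,dt<\infty.\tag{29}$$

Now choose a continuous branch of $\beta(t)$ with $\xi(\Delta)<0$. Where $\xi=0$, the vector $F$ is a positive multiple of $(1+i)x$. The derivative of $\xi$ along $(1\pm i)x$ is $-2s\mp1<0$. So $\dot\xi<0$ whenever $\xi=0$, for every input, and $\xi$ stays negative. Hence $\beta>s\to\infty$, and
$$\int_\Delta^\infty\rho|\dot x|\,dt\ge\int_\Delta^\infty\frac{|\dot\beta|}s\,dt\ge\int_\Delta^\infty\frac{|\dot\beta|}\beta\,dt=\infty.$$
This contradicts (29). ∎
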